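# Elementary Proofs of Local Convergence Rates Under Cauchy Mutations on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rudolph compared mutation distributions by the expected one-step progress of simple evolutionary algorithms on the sphere function. He concluded that Gaussian and spherical Cauchy mutations have the same order of convergence and that nonspherical Cauchy mutations are slower. Here the comparison is proved without noncentral densities, hypergeometric series, regular variation, or numerical integration. In the spherical case, conditioning on a single scalar yields the rates together with their constants. In the nonspherical case the original rate formula needs a logarithmic correction. Under Rudolph's step size rule in dimension $\ell$, the relative progress of the (1+1)–EA at $\theta$ is of lower order than the spherical $1/\ell$ exactly when $\|\theta\|_1^2/\|\theta\|_2^2=o(\ell)$. Under the best step size, the progress at the worst location has order $1/(\ell\log\ell)$.

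## 1 Introduction

Evolutionary algorithms (EAs) in $\mathbb R^\ell$ traditionally use Gaussian mutations [1]. Cauchy mutations were proposed because their occasional long jumps may help in leaving a local minimum [2]. Their cost near a minimum was studied by Rudolph [3] for the sphere function $f(x)=x'x$. His main result consists of three statements.

1. With step size $\eta=\gamma\|\theta\|_2/\ell$ at the parent $\theta$, the (1+1)–EA has convergence rate $1-\Theta(1/\ell)$ for both Gaussian and spherical Cauchy mutations. The Gaussian constant is the better one.
2. For spherical Student mutations with $s$ degrees of freedom, the objective value of the $i$th best of $\lambda$ offspring has a finite $k$th moment if $2k<s(\lambda-i+1)$ [3, Theorem 4]. For fixed $\ell$, the rate of the $(1,\lambda)$–EA has order $\lambda^{-2/\ell}$, as in the Gaussian case.
3. With independent Cauchy components and $\eta=\gamma\|\theta\|_1/\ell^2$, the (1+1)–EA is slower as $\ell\to\infty$ if the ratio $\alpha=\|\theta\|_1/\|\theta\|_2$ is fixed.

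The derivation in [3] uses hypergeometric formulas for the density of the offspring's objective value, regular variation, and limit theorems for extremes and for squared Cauchy variables. Expectations are approximated by those of weak limits, and the Cauchy constant is found numerically. The proofs below need none of these tools.

One formula of [3] cannot be retained. For statement 3 the progress is approximated there by a constant multiple of $\alpha^2/\ell^2$. For fixed $\alpha$ this is too small by a factor of order $\log\ell$. The correct order is determined below at every location, and statement 3 follows from it.

Later work treats independent components with finite fourth moments [4], isotropic stable mutations [5], the success probability of long Cauchy steps [6], and empirical comparisons [7]. No other proof of the whole comparison is known to the author, but several ingredients are known. Conditioning on the length of an isotropic step is familiar from Jägersküpper's work [8]. Moment criteria for order statistics go back to Sen [9]. The product inequality used for that part is due to Papadatos [10], and no simplification of his argument is claimed. Moment convergence of extremes was treated in general by Pickands [11]. The nonspherical bounds use the classical averaging over signs (cf. [12]) and the principle that a heavy-tailed sum is dominated by one term [13].

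Section 2 proves statements 1 and 2, and Section 3 proves statement 3. Running times are deduced in Section 4, and Section 5 concludes.

## 2 Rates Under Spherically Symmetric Mutations

Let $\ell\ge2$, $\theta\ne0$, and $\eta>0$. Write $\|\cdot\|=\|\cdot\|_2$, $x^+=\max\{x,0\}$, and $\log^+x=\log\max\{x,1\}$. The offspring $\theta+\eta Z$ has relative objective value
$$V=\|\theta+\eta Z\|^2/\|\theta\|^2 .$$
The (1+1)–EA keeps the better of parent and offspring. Its convergence rate is $\mathsf E[\min\{V,1\}]=1-p$, where
$$p=p(\theta,\eta)=\mathsf E[(1-V)^+]$$
is called the *progress*. The $(1,\lambda)$–EA keeps the best of $\lambda$ independent offspring. Its rate is $\mathsf E[V_{1:\lambda}]$, where $V_{1:\lambda}\le\dots\le V_{\lambda:\lambda}$ are the ordered values of independent copies $V_1,\dots,V_\lambda$ of $V$.

### 2.1 Student Mutations as Gaussian Mutations with Random Step Size

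Let $N$ be a standard normal vector in $\mathbb R^\ell$. A spherical Student vector with $s\in\mathbb N$ degrees of freedom is
$$Z=N/S,$$
where $S>0$ is independent of $N$ and $sS^2$ is $\chi^2_s$ distributed. Thus $S$ has a density proportional to $u^{s-1}e^{-su^2/2}$. The spherical Cauchy distribution is the case $s=1$. The Gaussian distribution, denoted by $s=\infty$, is the case $S\equiv1$.

A Student mutation is therefore a Gaussian mutation with step size $\eta/S$. All comparisons of constants will follow from the fact that an average is smaller than a maximum.

**Lemma 1**
Let $h:(0,\infty)\to(0,\infty)$ be continuous with limit $0$ at $0$ and at $\infty$. Let $M>0$ have a positive density on $(0,\infty)$. Then $\max_{x>0}\mathsf E[h(xM)]<\max h$.

*Proof:* By bounded convergence, $x\mapsto\mathsf E[h(xM)]$ has the properties assumed of $h$, so it has a maximizer $x^*$. With positive probability $x^*M$ is so large that $h(x^*M)<\max h$. □

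### 2.2 The (1+1)–EA

With $\varphi$ and $\Phi$ denoting the standard normal density and distribution function, put
$$g(\sigma)=\mathsf E[(2\sigma N_1-\sigma^2)^+]=2\sigma\varphi(\sigma/2)-\sigma^2\Phi(-\sigma/2),\qquad g_s(\gamma)=\mathsf E[g(\gamma/S)].$$

**Theorem 1**
Let $Z$ be Gaussian or spherical Student, and let $\eta=\gamma\|\theta\|/\ell$. Then $p$ does not depend on $\theta$, and
$$|\ell p-g_s(\gamma)|\le4\sqrt{2/\ell}\qquad\text{for all }\gamma>0. \tag{1}$$
For $s<\infty$ one has $0<\max g_s<\max g$. Moreover, in every dimension the optimal progress is strictly larger for Gaussian than for Student mutations.

*Proof:* By rotational symmetry assume $\theta=(-\|\theta\|,0,\dots,0)'$. With $\sigma=\gamma/S$ and $R=\|N\|^2/\ell$,
$$\ell(1-V)=2\sigma N_1-\sigma^2R. \tag{2}$$
The function $\rho\mapsto(2\sigma N_1-\sigma^2\rho)^+$ on $(0,\infty)$ has slope $-\sigma^2$ where $\sigma<2N_1/\rho$, and it vanishes elsewhere. Its slope is thus at most $4N_1^2/\rho^2$ in modulus. Integration between $1$ and $R$ gives
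$$|\ell p-g_s(\gamma)|\le4\,\mathsf E\Big[\frac{N_1^2}{R}\,|R-1|\Big]=4\,\mathsf E|R-1|\le4\sqrt{2/\ell}.$$
The equality holds because, by symmetry, $N_1^2$ may be replaced by the average $R$ of all $N_i^2$. The last step uses $\mathsf E[R]=1$ and $\operatorname{Var}R=2/\ell$.

By (2), $\ell p=\mathsf E[h(\gamma/S)]$ with $h(x)=\mathsf E[(2xN_1-x^2R)^+]$. The integrands defining $h$ and $g$ are bounded by $N_1^2/R$ and $N_1^2$, respectively, and both bounds have mean $1$. By dominated convergence, $h$ and $g$ satisfy the assumptions of Lemma 1. The choice $M=1/S$ gives both comparisons. □

Since (1) is uniform in $\gamma$, the optimal rate is $1-(\max g_s)/\ell+O(\ell^{-3/2})$. For Cauchy mutations
$$g_1(\gamma)=2\int_0^\infty g(\gamma/u)\,\varphi(u)\,du .$$
The values $0.4049$ and $0.2756$ in [3, Table 2] are numerical approximations of $\max g$ and $\max g_1$. Equation (2) also identifies the weak limit of $\ell(V-1)$, left undetermined in [3] for $s=1$, as the distribution of $2\gamma N_1/S+\gamma^2/S^2$.

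### 2.3 The $(1,\lambda)$–EA

**Theorem 2**
Fix $\ell$ and $\delta=\|\theta\|/\eta$.

(a) For spherical Student mutations and $k>0$, the moment $\mathsf E[V_{i:\lambda}^k]$ is finite if and only if $2k<s(\lambda-i+1)$.

(b) For Gaussian and spherical Student mutations,
$$\lim_{\lambda\to\infty}\lambda^{2/\ell}\,\mathsf E[V_{1:\lambda}]=\frac{\Gamma(1+2/\ell)}{\kappa^{2/\ell}},\qquad \kappa=\frac{\mathsf E[(\delta S)^\ell e^{-(\delta S)^2/2}]}{2^{\ell/2}\,\Gamma(1+\ell/2)} .$$
The minimum of this limit over $\delta$ is strictly smaller for Gaussian than for Student mutations.

*Proof:* (a) Let $m=\lambda-i+1$. Each of the $m$ largest values is at least $V_{i:\lambda}$. Hence, as in [10],
$$\mathsf E[V_{i:\lambda}^k]\le\mathsf E\Big[\sum_{|J|=m}\ \prod_{j\in J}V_j^{k/m}\Big]=\binom\lambda m\big(\mathsf E[V^{k/m}]\big)^m .$$
This is finite if $2k/m<s$, because $V\le2+2\|N\|^2/(\delta S)^2$ and $\mathsf E[S^{-r}]<\infty$ for $r<s$.

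Conversely, $V>v$ whenever $\|N\|\ge1$ and $\delta S<1/(1+\sqrt v)$. So for $v\ge1$,
$$\mathsf P\{V_{i:\lambda}>v\}\ge\mathsf P\{V>v\}^m\ge\text{const}\cdot v^{-sm/2},$$
and the $k$th moment is infinite if $2k\ge sm$.

(b) Given $S$, the vector $(\theta+\eta Z)/\|\theta\|$ is normal with a unit vector as mean and with covariance matrix $(\delta S)^{-2}I$. Since $\mathsf E[S^\ell]<\infty$, its unconditional density is continuous and positive. The value of this density at $0$, multiplied by the volume of the unit ball, is $\kappa$. Therefore $F(v)=\mathsf P\{V\le v\}$ satisfies $F(v)/v^{\ell/2}\to\kappa$ as $v\to0$, and $F(v)\ge bv^{\ell/2}$ on $[0,1]$ for some $b>0$. Now
$$\lambda^{2/\ell}\,\mathsf E[V_{1:\lambda}]=\int_0^{\lambda^{2/\ell}}\big[1-F(x\lambda^{-2/\ell})\big]^\lambda dx+\lambda^{2/\ell}\int_1^\infty[1-F(v)]^\lambda dv .$$
The first integrand is at most $\exp(-bx^{\ell/2})$ and tends to $\exp(-\kappa x^{\ell/2})$, whose integral over $(0,\infty)$ is the asserted limit. The second term is at most $\lambda^{2/\ell}[1-F(1)]^{\lambda-3}\,\mathsf E[V_{1:3}]$. It tends to $0$ because $\mathsf E[V_{1:3}]$ is finite, by (a) for Student mutations and trivially for Gaussian ones.

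The last claim is Lemma 1 with $h(x)=x^\ell e^{-x^2/2}$ and $M=S$. □

In particular, $\mathsf E[V_{i:\lambda}]$ is finite for $i\le\lambda-2$ if $s=1$, for $i\le\lambda-1$ if $s=2$, and for all $i$ if $s\ge3$.

## 3 Rates Under Nonspherical Cauchy Mutations

Now let $Z_1,\dots,Z_\ell$ be independent with density $1/(\pi(1+x^2))$. In place of the limit theorem for $\|Z\|^2$ used in [3], a standard calculation with characteristic functions gives an exact identity.

**Lemma 2**
If $N_0$ is standard normal and independent of $N$, then $\|Z\|\stackrel d=\|N\|_1/|N_0|$. Consequently, for $\ell\ge2$ and $\beta>0$,
$$\mathsf P\{\|Z\|<\beta\ell\}\ge\Phi(-2/\beta),\qquad \mathsf E[1/\|Z\|]\le K/\ell,$$
where $K=(\mathsf E|N_0|^{-1/2})^2<\infty$.

*Proof:* A standard Cauchy variable has characteristic function $e^{-|t|}$. Conditioning $\mathsf E[e^{itZ'N}]$ once on $Z$ and once on $N$ yields
$$\mathsf E\big[e^{-t^2\|Z\|^2/2}\big]=\mathsf E\big[e^{-|t|\,\|N\|_1}\big].$$
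Since $N_1/N_0$ is standard Cauchy, also $e^{-|u|}=\mathsf E[e^{-u^2/(2N_0^2)}]$. Hence $\|Z\|^2$ and $\|N\|_1^2/N_0^2$ have the same Laplace transform.

For the first bound, intersect the independent events $|N_0|\ge2/\beta$ and $\|N\|_1<2\ell$. The latter has probability at least $1/2$ by Markov's inequality. For the second bound, $\mathsf E|N_0|\le1$, the arithmetic–geometric mean inequality, and Jensen's inequality give $\mathsf E[1/\|Z\|]\le\ell^{-1}(\mathsf E|N_1|^{-1/\ell})^\ell\le K/\ell$. □

Let $D=\|\theta\|^2-\|\theta+\eta Z\|^2$, so that $p=\mathsf E[D^+]/\|\theta\|^2$. The next lemma reduces this expectation to one-dimensional integrals.

**Lemma 3**
For all $q,\beta>0$,
$$\mathsf E[(D-q)^+]\le\frac{4\eta}{\pi}\sum_i|\theta_i|\log\Big(1+\frac{4\theta_i^2}{q}\Big), \tag{3}$$
$$\mathsf E[D^+]\ge a_\beta\,\eta\sum_i|\theta_i|\log^+\frac{|\theta_i|}{2\beta\ell\eta},\qquad\text{where } a_\beta=\frac{\Phi(-2/\beta)}{2\pi(1+\beta^{-2})}. \tag{4}$$

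*Proof:* By symmetry assume all $\theta_i\ge0$. Put $W=-\eta Z$. Then $D=\sum_i(2\theta_iW_i-W_i^2)$, and $W_i$ has density $\eta/(\pi(\eta^2+w^2))$.

The $i$th term of $D$ is at most $X_i=2\theta_iW_i\,1\{|W_i|\le2\theta_i\}$. The $X_i$ are independent and symmetric, so given their moduli, $(\sum X_i)^2$ has mean $\sum X_i^2$. The function $\psi(y)=\sqrt{y+q^2}-q$ is concave with $\psi(0)=0$, hence subadditive, and
$$(x-q)^+\le\psi(x^2)\le\frac{x^2}{|x|+q}.$$
Jensen's inequality, applied conditionally on the moduli, gives
$$\mathsf E[(D-q)^+]\le\mathsf E\,\psi\Big(\big(\textstyle\sum_i X_i\big)^2\Big)\le\sum_i\mathsf E\,\psi(X_i^2)\le\sum_i2\displaystyle\int_0^{2\theta_i}\frac{4\theta_i^2w^2}{2\theta_iw+q}\cdot\frac{\eta}{\pi w^2}\,dw .$$
Evaluating the integrals proves (3).

For (4) let $r=\beta\ell\eta$ and consider the events
$$A_i=\Big\{r\le W_i\le\theta_i/2,\quad\sum_{j\ne i}W_j^2<r^2,\quad\sum_{j\ne i}\theta_jW_j\ge0\Big\}.$$
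They are disjoint, since on $A_i$ only the $i$th component has modulus at least $r$. On $A_i$ one has $D\ge2\theta_iW_i-2W_i^2\ge\theta_iW_i$. The last two conditions in $A_i$ are independent of $W_i$. By symmetry and Lemma 2, they hold together with probability at least $\Phi(-2/\beta)/2$. For $w\ge r$ the density of $W_i$ is at least $\eta/(\pi(1+\beta^{-2})w^2)$. Thus
$$\mathsf E[D^+1_{A_i}]\ge a_\beta\,\eta\,\theta_i\log^+\frac{\theta_i}{2r},$$
and summation proves (4). □

Recall that $\alpha=\|\theta\|_1/\|\theta\|\in[1,\sqrt\ell]$, and define
$$H=\sum_i\frac{|\theta_i|}{\|\theta\|_1}\log^+\frac{2\ell|\theta_i|}{\|\theta\|_1}.$$
The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

**Theorem 3**
Let $Z$ have independent standard Cauchy components and let $\eta=\gamma\|\theta\|_1/\ell^2$. Then
$$p\asymp\alpha^2H/\ell^2$$
with constants depending only on $\gamma$, and
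$$\max\{\log2,\ \alpha^{-2}\log(2\ell/\alpha^2)\}\le H\le\log(1+2\ell/\alpha^2). \tag{5}$$
Hence, for fixed $\gamma$ and $\ell\to\infty$, the progress is always $O(1/\ell)$. It is $o(1/\ell)$ if and only if $\alpha^2=o(\ell)$, and it has order $(\log\ell)/\ell^2$ if $\alpha$ is bounded.

*Proof:* By symmetry and scaling assume $\theta_i\ge0$ and $\|\theta\|_1=\ell$. Then
$$\eta=\gamma/\ell,\qquad\|\theta\|^2=\ell^2/\alpha^2,\qquad H=\frac1\ell\sum_i\theta_i\log^+(2\theta_i).$$
Convexity of $x\log^+(2x)$ gives $H\ge\log2$. The largest component is at least $\|\theta\|^2/\|\theta\|_1=\ell/\alpha^2$, and its term alone gives the other lower bound in (5). The upper bound is Jensen's inequality for $\log(1+2x)$ with weights $\theta_i/\ell$.

Apply (4) with $\beta=1/(4\gamma)$ and (3) with $q=4$. Since $D^+\le4+(D-4)^+$ and $\log(1+x^2)\le1+2\log^+(2x)$,
$$a_\beta\,\gamma H\le\mathsf E[D^+]\le4+\frac{4\gamma}\pi(1+2H).$$
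As $H\ge\log2$, this shows $\mathsf E[D^+]\asymp H$. Division by $\|\theta\|^2$ gives the order of $p$, and the remaining claims follow from (5). □

This completes the proof of the three statements. The step size of Theorem 3 is called optimal in [3], but it is not. On a coordinate axis it gives progress of order $(\log\ell)/\ell^2$, whereas (4) with $\beta=1$ shows that $\eta=\|\theta\|/(6\ell)$ gives $p\ge a_1/(6\ell)$. One might therefore suspect that the slowdown is caused only by the rule. Lemma 3 shows that no rule achieves order $1/\ell$ at all locations.

**Theorem 4**
For independent standard Cauchy components,
$$\inf_{\theta\ne0}\ \sup_{\eta>0}\ p(\theta,\eta)\asymp\frac1{\ell\log\ell}$$
with absolute constants.

*Proof:* For the upper bound assume $\ell\ge4$ and put $n=\lfloor\ell/2\rfloor$. Take $\theta_i=i^{-1/2}$ for $i\le n$ and $\theta_i=0$ otherwise, so that $\|\theta\|^2\ge\log(\ell/2)$. Condition on $Q=\eta^2\sum_{j>n}Z_j^2$ and apply (3) to the first $n$ components with $q=Q$. Bounding the sum by an integral gives
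$$\mathsf E[D^+\mid Q]\le\frac{4\eta}\pi\int_0^\infty x^{-1/2}\log\Big(1+\frac4{Qx}\Big)dx=\frac{16\eta}{\sqrt Q}.$$
Lemma 2 in dimension $\ell-n$ now yields $\mathsf E[D^+]\le32K/\ell$ for every $\eta$.

For the lower bound let $\|\theta\|=1$. By (4) with $\beta=1$,
$$\frac{p(\theta,r/\ell)}{r}\ge\frac{a_1}\ell\sum_i|\theta_i|\,1\{r\le|\theta_i|/6\}.$$
Integrate over $r\in[r_0,1]$ with $r_0=1/(12\sqrt\ell)$ to obtain
$$\log(12\sqrt\ell)\,\sup_\eta p(\theta,\eta)\ge\frac{a_1}\ell\sum_i|\theta_i|\Big(\frac{|\theta_i|}6-r_0\Big)\ge\frac{a_1}{12\ell}.\qquad\square$$

## 4 Implications for the Running Time

In the experiments of [3], the running time grew linearly in $\ell$ for spherical mutations and about quadratically for nonspherical ones. The preceding results prove the first observation. They also prove the second up to logarithmic factors for the worst starting point.

Let $\theta_t$ be the parent of the (1+1)–EA at iteration $t$. Let $T$ be the least $t$ with $\mathsf E\|\theta_t\|^2\le10^{-\Delta}\|\theta_0\|^2$.

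**Corollary 1**
Fix $\gamma>0$ and $\Delta\ge1$, and let $\ell\to\infty$.

(a) For Gaussian or spherical Student mutations with $\eta_t=\gamma\|\theta_t\|/\ell$, one has $T/\ell\to\Delta\log(10)/g_s(\gamma)$.

(b) For nonspherical Cauchy mutations with $\eta_t=\gamma\|\theta_t\|_1/\ell^2$, one has $T=O(\ell^2/\log\ell)$ from every starting point, and $T=\Omega(\ell^2/\log^2\ell)$ from a starting point on a coordinate axis.

*Proof:* Part (a) follows from (1), since $\mathsf E\|\theta_t\|^2=(1-p)^t\|\theta_0\|^2$.

For (b), averaging the two lower bounds in (5) and using $2^x\ge x$ gives $\alpha^2H\ge\frac12\log\ell$. So $p=\Omega(\ell^{-2}\log\ell)$ uniformly in $\theta$, which proves the upper bound.

Now let $\theta_0=(1,0,\dots,0)'$. By Theorem 3 and $H\ge\log 2$, the conditional expected decrease of $\|\theta_t\|^2$ is at least a constant times $\|\theta_t\|_1^2/\ell^2=\ell^2\eta_t^2/\gamma^2$. The total decrease is at most $1$, so $\sum_t\mathsf E[\eta_t^2]=O(\ell^{-2})$. The Cauchy–Schwarz inequality gives $\sum_{t<T}\mathsf E[\eta_t]=O(\sqrt T/\ell)$.

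An accepted step has length at most $2$. While the first component of $\theta_t$ is at least $1/2$, one has $\eta_t\ge\gamma/(2\ell^2)$. The conditional expected absolute change of that component is then at most
$$\int_{-2}^2\frac{\eta_t|w|}{\pi(\eta_t^2+w^2)}\,dw=\frac{\eta_t}\pi\log(1+4/\eta_t^2)=O(\eta_t\log\ell).$$
By Markov's inequality, the component falls below $1/2$ within $T$ iterations with probability $O(\sqrt T\log(\ell)/\ell)$. On the other hand, this probability is at least $\mathsf P\{\|\theta_T\|^2<1/4\}\ge3/5$, because $\mathsf E\|\theta_T\|^2\le1/10$. The lower bound follows. □

## 5 Conclusions

On the sphere function, a spherical Cauchy mutation acts as a Gaussian mutation whose step size carries a random factor independent of the dimension. This explains both the common order of convergence and the smaller optimal progress. For independent Cauchy components the progress depends on the location. At the worst location it has order $(\log\ell)/\ell^2$ under the rule of [3] and order $1/(\ell\log\ell)$ under the best rule, compared with $1/\ell$ for spherical mutations.

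As in the rate analysis of [3], all step sizes here are set with knowledge of the position relative to the optimum. The heuristic recommendations of [3] for self-adaptation are not addressed, nor is the conjecture that Gaussian mutations are better for the $(1,\lambda)$–EA at every finite $\lambda\ge3$.
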